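# Estimation of cluster functionals for regularly varying time series: blocks estimators under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional theory of blocks estimators of cluster indices relies on weak dependence. We develop it for heavy-tailed moving averages with long memory and possibly random coefficients. For the extremal index, the cluster size distribution and the extremogram, thresholding at an order statistic removes the long memory term, even when that term inflates the variance of the number of exceedances by a power of the sample size. The sliding and the disjoint blocks estimators are then equivalent to the same sum of independent variables. If the limiting variance known for $\beta$-mixing series is finite, the central limit theorem holds with the same rate and variance. If it is infinite, we find the rate and the limit law. The results hold for every memory parameter when the bias is negligible. For slowly growing blocks, and under an explicit restriction on the memory parameter, they hold at every intermediate threshold with no bias condition.

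## 1 Introduction

Let $\{X_t,t\in\mathbb Z\}$ be a stationary, regularly varying, real-valued time series with a continuous marginal distribution. We study the clusters formed by its large positive values. Choose integers $k=k_n$ and $r=r_n$, put $w=k/n$, and define $u=u_n$ by $P(X_0>u)=w$. We work in the Peak over Threshold (PoT) framework:
$$k\to\infty,\qquad r\to\infty,\qquad rw\to0.\tag{R}$$
Write $X_{i,j}=(X_i,\dots,X_j)$. The cluster index of a functional $H$ is
$$\nu^*(H)=\lim_{n\to\infty}\theta_n(u),\qquad\text{where}\quad \theta_n(x)=\frac{E[H(X_{1,r}/x)]}{rP(X_0>x)}.$$
Let $\mathcal E(\boldsymbol x)=\sum_j1\{x_j>1\}$. We consider functionals that depend only on the set of exceedance times. They give, for instance:

- the extremal index, with $H=1\{\mathcal E\ge1\}$;
- the cluster size distribution, with $H=1\{\mathcal E=m\}$;
- the extremogram at lag $\tau$, with $H(\boldsymbol x)=\sum_j1\{x_j>1,x_{j+\tau}>1\}$.

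Let $Q$ be the $(k+1)$th largest of $X_1,\dots,X_n$. The blocks estimators are
$$\widehat\mu_n(H)=\frac{T(H;Q)}k,\qquad T(H;x)=\sum_{i=0}^{n-r}\omega_iH(X_{i+1,i+r}/x).\tag{1.1}$$
Here $\omega_i=1/r$ for sliding blocks, and $\omega_i=1\{r\text{ divides }i\}$ for disjoint blocks.

For $\beta$-mixing series, the theory is due to Drees and Rootzén [5] for disjoint blocks, and to Drees and Neblung [4] and Cissokho and Kulik [2] for sliding blocks. By [2, Theorem 4.3], both estimators are asymptotically normal at rate $\sqrt k$, with variance
$$\nu^*\big(\{H-\nu^*(H)\mathcal E\}^2\big).\tag{1.2}$$
The first open question in [2, Section 5.3] is to prove consistency of the sliding blocks estimator without mixing, with long memory series in mind.

We answer this question for long memory moving averages, and we also obtain the limit law. The route taken in [2], a central limit theorem for $T(H;x)$ followed by the substitution $x=Q$, is not available. The variance of $T(\mathcal E;u)$ can exceed $k$ by a power of $n$ (Section 5.1). Scheffel, Oesting and Stupfler [11] recently found that the leading long memory term cancels in the empirical extremogram with a random threshold, which leaves a degenerate limit. To find the actual limit, one has to control what remains on a much smaller scale.

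Our main result is Theorem 4.1. **Under its conditions, the central limit theorem with variance (1.2) remains valid under long memory whenever that variance is finite.** With tail index $\alpha$ and memory parameter $d$, this is the case if $\alpha(1-d)>2$. If $\alpha(1-d)<2$, the limit is totally skewed and stable with index $\alpha(1-d)$.

Section 2 introduces the model and the functionals. Section 3 gives a local form of the convergence of the cluster measure. Section 4 contains the main result and examples, and Section 5 compares it with earlier work. The proofs are in Section 6.

## 2 Preliminaries

### 2.1 The model

Let $(Z_s,\boldsymbol A_s)$, $s\in\mathbb Z$, be independent copies of $(Z,\boldsymbol A)$, where the sequence $\boldsymbol A=(A_j)_{j\ge0}$ is independent of $Z$. Put $A_j=0$ for $j<0$ and
$$X_t=\sum_{s\le t}Z_sA_{s,t-s}.$$
The parameters satisfy
$$\alpha>1,\qquad 0<d<1-\frac1{\alpha\wedge2},\qquad \beta=1-d,\qquad \gamma=\alpha\beta .$$
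Thus $1/2<\beta<1$ and $1<\gamma<\alpha$. Throughout the paper we assume (R) and the following.

**(L1)** $E[Z]=0$, and $Z$ has a Lipschitz density $f$ with $|f'(z)|\le C(1+|z|)^{-\alpha}$. Moreover, $|z|^{\alpha+1}f(z)\to\alpha c_\pm$ as $z\to\pm\infty$, where $c_+>0$ and $c_-\ge0$.

**(L2)** $A_0=1$. For a deterministic sequence $a_j=C(1+j)^{-\beta}$ we have $|A_j|\le a_j$ and $|A_{j+1}-A_j|\le a_j/(1+j)$. Moreover, $j^\beta A_j\to A_\infty$ almost surely, with $P(A_\infty>0)>0$.

Causal, invertible FARIMA processes with Student or symmetric stable innovations satisfy these assumptions. They are not strongly mixing, since their partial sum processes have limits with dependent increments. Random coefficients allow the clusters to have random shapes.

### 2.2 Classes of functions

Let $\mathcal C$ be the vector space of functionals $H(\boldsymbol x)=h(\{j:x_j>1\})$, where $h$ is a shift-invariant function of finite subsets of $\mathbb Z$ such that
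$$h(\emptyset)=0,\qquad \sup_{B,j}|h(B\cup\{j\})-h(B)|<\infty,\qquad \bar h=\lim_{N\to\infty}\frac{h(\{1,\dots,N\})}N\ \text{ exists}.$$
Every bounded shift-invariant $h$ with $h(\emptyset)=0$ qualifies, with $\bar h=0$. The functional $\mathcal E$ and the extremogram functionals qualify, with $\bar h=1$. No monotonicity is required.

### 2.3 Cluster measure

Let $\nu(dy)=\alpha(c_+1\{y>0\}+c_-1\{y<0\})|y|^{-\alpha-1}dy$, and write $\langle v\rangle=c_+v_+^\alpha+c_-v_-^\alpha$. Define
$$\kappa=\sum_{j\ge0}E\langle A_j\rangle,\qquad \lambda=\frac{E\langle A_\infty\rangle}\kappa,\qquad \nu^*(H)=\frac1\kappa\int E[H(y\boldsymbol A)]\,\nu(dy).$$
As $y\to\pm\infty$, the set $\{j:yA_j>1\}$ differs from the interval $[0,(yA_\infty)_+^{1/\beta})$ in $o(|y|^{1/\beta})$ points, almost surely and in mean. In particular, $\nu^*(\mathcal E^2)$, which is the sum of the extremogram over all lags, is finite if and only if $\gamma>2$.

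## 3 Convergence of cluster measure

Put $G_H(x)=r^{-1}E[H(X_{1,r}/x)]$, so that $\theta_n=G_H/G_{\mathcal E}$. We need the increments of $G_H$ over arbitrarily short intervals.

**Proposition 3.1.** *Let $H\in\mathcal C$ and $0<s_0<t_0<\infty$. Uniformly in $s_0u\le x<x'\le t_0u$,*
$$G_H(x)-G_H(x')=\{\nu^*(H)+o(1)\}\,\kappa\,(x^{-\alpha}-x'^{-\alpha}).$$
*Consequently, $w\sim\kappa u^{-\alpha}$ and $\theta_n(u)\to\nu^*(H)$.*

## 4 Limit theorem for blocks estimators

### 4.1 Assumptions

The normalization is $b=b(k)$, where
$$b(x)=\sqrt x\quad(\gamma>2),\qquad b(x)=\sqrt{x\log x}\quad(\gamma=2),\qquad b(x)=x^{1/\gamma}\quad(\gamma<2).$$
We need one of the following two conditions.

**(A)** For some $\delta>0$, $\ \sup_{|x-u|\le\delta u}|\theta_n(x)-\theta_n(u)|=o(b/k)$. Moreover, $rw=O(b/k)$.

**(B)** $2d(\gamma\wedge2)<1$ and $r\le(n/k)^{\epsilon_0}$, where $\epsilon_0>0$ is a sufficiently small constant depending only on $\alpha$ and $d$.

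Condition (A) concerns the bias and allows every $d$. The quantity $rw$ is the order of the bias caused by two clusters falling into one block. Condition (B) involves neither the bias nor the growth of $k$. Its first inequality holds for every $d$ if $\alpha\le2$, and for every $\alpha$ if $d<1/4$.

### 4.2 Main result

Define the sum of independent variables
$$S_n(H)=\sum_{s=1}^n\big\{H(Z_s\boldsymbol A_s/u)-E[H(Z\boldsymbol A/u)]\big\}.$$

**Theorem 4.1.** *Assume (L1), (L2) and (R). Let $H\in\mathcal C$, $\theta=\nu^*(H)$ and $F=H-\theta\mathcal E$. Both estimators in (1.1) converge to $\theta$ in probability. If (A) or (B) holds, then both satisfy*
$$k\{\widehat\mu_n(H)-\theta_n(u)\}=S_n(F)+o_P(b),\tag{4.1}$$
*and*
$$\frac kb\{\widehat\mu_n(H)-\theta_n(u)\}\ \xrightarrow{d}\ \begin{cases}N(0,\nu^*(F^2)),&\gamma>2,\\ (\bar h-\theta)\,N(0,\lambda),&\gamma=2,\\ (\bar h-\theta)\,\Lambda_\gamma,&\gamma<2.\end{cases}$$
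*Here $\Lambda_\gamma$ is the centered stable variable with Lévy measure $\lambda\gamma v^{-\gamma-1}dv$ on $(0,\infty)$.*

**Remark 4.2.** Let $\gamma>2$. The bias conditions of [2, Theorem 4.3], applied to the positive part of the series, imply the first part of (A). They also allow us to replace $\theta_n(u)$ by $\theta$. Hence, for $H\in\mathcal C$, that theorem holds in our model with its mixing assumption replaced by $\sqrt k\,rw=O(1)$.

### 4.3 Examples

**Example 4.3 (Extremal index).** Consider FARIMA$(0,d,0)$ with Student innovations with $\alpha$ degrees of freedom, and let $H=1\{\mathcal E\ge1\}$. Then $\theta=1/\sum_jA_j^\alpha$. In Section 6.9 we show that, for $1<\rho\le2$ with $\rho<\gamma$,
$$\sup_{u/2\le x\le2u}|\theta_n(x)-\theta|=O(u^{-\rho}+r^{-1}+rw).\tag{4.2}$$
Suppose that $\gamma>2$, $k=o(r^2)$, $k^3r^2=o(n^2)$ and $k=o(n^{4/(\alpha+4)})$. Then
$$\sqrt k\{\widehat\mu_n(H)-\theta\}\xrightarrow{d}N\big(0,\theta^2\nu^*(\mathcal E^2)-\theta\big).$$
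If $\gamma<2$ and the right-hand side of (4.2) is $o(k^{1/\gamma-1})$, then $k^{1-1/\gamma}\{\widehat\mu_n(H)-\theta\}\xrightarrow{d}-\theta\Lambda_\gamma$.

**Example 4.4 (Extremogram).** Fix $\tau\ge1$ and let $\widehat\chi=k^{-1}\sum_{t=1}^{n-\tau}1\{X_t>Q,X_{t+\tau}>Q\}$. Let $\chi_n=P(X_\tau>u\mid X_0>u)$, whose limit $\chi$ is less than one.

For sliding blocks, $\theta_n(u)=(1-\tau/r)\chi_n$, and $\widehat\mu_n(H)=(1-\tau/r)\widehat\chi$ with probability tending to one. We may let $r$ grow as slowly as we wish. So, if $2d(\gamma\wedge2)<1$, then $(k/b)(\widehat\chi-\chi_n)$ has a non-degenerate limit for **every** intermediate sequence $k$. In particular, for all $\alpha\le2$ and all $d$,
$$k^{1-1/\gamma}(\widehat\chi-\chi_n)\xrightarrow{d}(1-\chi)\Lambda_\gamma .$$

## 5 Comments and extensions

### 5.1 The role of the random threshold

Let $\alpha>2$ and let the coefficients be deterministic and positive. For $t>s$,
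$$\operatorname{Cov}(1\{X_t>u\},Z_s)=E\big[Z_s(1\{X_t>u\}-1\{X_t-Z_sA_{t-s}>u\})\big]\ge cA_{t-s}w/u.$$
Indeed, the integrand is non-negative, and Lemma 6.1(b) bounds the relevant density from below. Bessel's inequality gives
$$\operatorname{Var}\Big(\sum_{t=1}^n1\{X_t>u\}\Big)\ge c\,(kn^{d-1/2}/u)^2 .$$
This exceeds $b^2$ by a power of $n$ when $k$ is close to $n$, which (B) allows. The same can happen under (A). In Example 4.3, take $\alpha=4$, $d=0.45$, $r\sim n^{1/4}$ and $k\sim n^a$ with $0.4<a<0.5$.

The estimator escapes this effect because the remote past shifts all observations in a block by almost the same amount. For $H\in\mathcal C$, such a shift is a change of threshold. Under (B), the order statistic absorbs its first order effect exactly, and the second order effect is negligible. Under (A), we show that its whole effect is controlled by the bias.

### 5.2 Existing results

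**Weak dependence.** The limit theorems in [2, 4, 5] assume mixing. Chen and Kulik [1] expand the difference between the two blocks statistics for weakly dependent series. Doukhan and Gómez [3] replace mixing by other weak dependence conditions. Consistency of disjoint blocks estimators for series with $m$-dependent approximations is proved in [9, Chapter 10].

**Long memory, high thresholds.** Kulik and Soulier [8] discovered that a random threshold can remove long memory, for the tail empirical process of stochastic volatility models. In our model, the same innovations produce both the memory and the clusters.

The closest works are those of Scheffel, Oesting and Stupfler [10, 11]. They treat linear processes, windows of fixed length and thresholds bounded by a certain power of $n$, and they obtain limits driven by the sample mean. With their normalization, the limit of $\widehat\chi$ is zero [11]. Example 4.4 gives the exact rate and a non-degenerate limit. The Hill estimator, in contrast, keeps its long memory term [10]. Thus some restriction on $H$ is necessary.

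**Long memory, fixed levels.** We use the martingale decomposition of Ho and Hsing [6]; see also [7]. The stable index $\alpha(1-d)$, and its competition with the second order term of size $n^{2d}$, were found by Surgailis [12, 13] for fixed bounded functions of one observation.

### 5.3 Open questions

- We expect a Rosenblatt-type limit for low thresholds when $2d(\gamma\wedge2)>1$ and (A) fails. We have not proved this.
- Functionals that use the sizes of the exceedances, such as the stop-loss index of [2], are not covered.

## 6 Proofs

Sections 6.1–6.3 contain the basic estimates and the proof of Proposition 3.1. Sections 6.4 and 6.5 deal with the recent past of each block. The remote past is treated in Section 6.6 under (B) and in Section 6.7 under (A). Section 6.8 concludes.

### 6.1 Notation and tail bounds

The letters $c,C$ denote positive constants that do not depend on $n$. If $\alpha>2$, put $p=2$. If $\alpha\le2$, fix $p<\alpha$ sufficiently close to $\alpha$. Then $E|Z|^p<\infty$, $p\beta>1$ and $p\ge\gamma\wedge2$. Under (B) we also have
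$$1+2/p-2\beta\le2-p\beta<1/(\gamma\wedge2).\tag{6.1}$$
For $\alpha\le2$ this uses $2-\gamma<1/\gamma$. We always have $k\le b^2$ and $k\le b^\gamma$. The latter gives
$$kM^{1-\gamma}=o(b)\quad\text{whenever }M/b\to\infty.\tag{6.2}$$

Let $\mathcal F_s=\sigma((Z_{s'},\boldsymbol A_{s'}),s'\le s)$ and $\pi_s=E[\,\cdot\mid\mathcal F_s]-E[\,\cdot\mid\mathcal F_{s-1}]$. Define
$$R_{s,t}=Z_sA_{s,t-s},\qquad X^s_t=X_t-R_{s,t},\qquad V_{s,t}=\sum_{s'\le s}R_{s',t},\qquad W_t^M=\sup_{s\le t-M}|V_{s,t}|.$$

We use the following classical inequalities, for martingale differences $\xi_s$, non-negative variables $g_i$ and a filtration $\mathcal G_i$:
$$E\Big|\sum\xi_s\Big|^p\le2\sum E|\xi_s|^p,\qquad E\Big|\sum\xi_s\Big|\le3E\Big(\sum E[\xi_s^2\mid\mathcal F_{s-1}]\Big)^{1/2},\qquad \Big\|\sum E[g_i\mid\mathcal G_i]\Big\|_2\le2\Big\|\sum g_i\Big\|_2.$$
These are the von Bahr–Esseen, Lenglart and dual Doob inequalities. The first gives $\|V_{s,t}\|_p\le C(t-s)^{1/p-\beta}$ for $t>s$.

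Put $\Phi(v)=v^2\wedge|v|$. Splitting each $\eta_s$ according to whether $|\eta_s|\le1$ gives
$$E\Big|\sum\pi_s\eta_s\Big|\le\Big(\sum E\Phi(\eta_s)\Big)^{1/2}+2\sum E\Phi(\eta_s).\tag{6.3}$$
Sums over $s\le n$ are limits of sums over $-L\le s\le n$, and all our bounds are uniform in $L$.

The variables $Y_j=R_{-j,0}$ are independent and centered. Outside zero, $Y_j$ has a density bounded by
$$Ca_j^\alpha|y|^{-\alpha-1}.\tag{6.4}$$

**Lemma 6.1.** *Let $M\ge0$ and $J\subset\{M,M+1,\dots\}$. Let $\Sigma=\sum_{j\in J}Y_j$, and let $\Sigma^*$ be the supremum of the absolute partial sums. The following bounds are uniform in $J$.*

*(a) There is $\epsilon>0$ such that, for $x\ge1$,*
$$P\big(\Sigma^*>x,\ \max_J|Y_j|\le\epsilon x\big)\le C(1+M)^{1-\gamma}x^{-\alpha-2},\qquad P(\Sigma^*>x)\le C(1+M)^{1-\gamma}x^{-\alpha}.$$

*(b) If $0\in J$, the density of $\Sigma$ is at most $C(1+|x|)^{-\alpha-1}$. For large $x$ it is at least $cx^{-\alpha-1}$.*

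*Proof.* (a) Take $\epsilon=1/(2K)$ with $K$ an integer. On the first event, the partial sums make $K$ successive displacements larger than $\epsilon x$. By the Doob and von Bahr–Esseen inequalities, each displacement has conditional probability at most $C(1+M)^{1-p\beta}x^{-p}$. Taking $K$ large proves the first bound. The second follows from the first and (6.4).

(b) The density is at most $\|f\|_\infty$, since $Y_0=Z_0$. Let $x\ge2$ and $B\subset\{y:x\le|y|\le2x\}$. By (6.4),
$$P(\Sigma\in B,\ |Y_j|>\epsilon x/2)\le Ca_j^\alpha x^{-\alpha-1}|B|.$$
If all $|Y_j|\le\epsilon x/2$ and $\Sigma\in B$, then $|\Sigma-Y_0|>x/2$. Integrating first over $Y_0$ and using (a), this event has probability at most $C|B|x^{-\alpha-2}$. For the lower bound, write the density as $E[f(x-\Sigma+Y_0)]$ and use the tightness of $\Sigma-Y_0$. ∎

In particular, $w\asymp u^{-\alpha}$ and $P(W_t^M>cu)\le CwM^{1-\gamma}$.

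The observations are almost surely distinct. Hence, for $x<x'$,
$$H(X_{i+1,i+r}/x)-H(X_{i+1,i+r}/x')=\sum_{t=i+1}^{i+r}1\{x<X_t\le x'\}J_{i,t},\tag{6.5}$$
where $J_{i,t}=h(\{t':X_{t'}\ge X_t\})-h(\{t':X_{t'}>X_t\})$ and $t'$ ranges over the block. We have $|J_{i,t}|\le C$.

The blocks containing a given time $t$ have total weight at most one, and exactly one if $r\le t\le n-r$. Thus changing one exceedance indicator changes $T(H;x)$ by at most $C$, whatever the value of $r$.

### 6.2 Proof of Proposition 3.1

Let $I=(x,x']$ and $\mu(I)=x^{-\alpha}-x'^{-\alpha}$. By (6.5) and Lemma 6.1(b), it suffices to show that
$$E[1\{X_t\in I\}J_{0,t}]/\mu(I)\to\kappa\nu^*(H)$$
along arbitrary sequences $I=I_n$ and $t=t_n$ with $t\to\infty$ and $r-t\to\infty$.

Let $B_j=\{|R_{t-j,t}|>\epsilon u\}$ with $\epsilon$ small. As in the proof of Lemma 6.1(b), the event that $X_t\in I$ and no $B_j$ occurs has probability $o(\mu(I))$. By (6.4), for $j\ne j'$,
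$$P(X_t\in I,B_j)\le Ca_j^\alpha\mu(I),\qquad P(X_t\in I,B_j,B_{j'})\le Ca_j^\alpha a_{j'}^\alpha w\mu(I).$$
So we may compute the limit on each $B_j$ and sum over $j$.

Put $s=t-j$, write $\boldsymbol A=\boldsymbol A_s$, and integrate first over $Z_s$. Only $A_j\ne0$ contributes. By (L1), the conditional density of $X_t$ at $y\in I$ is $\alpha y^{-\alpha-1}(\langle A_j\rangle+o_P(1))$, uniformly on $I$. When $X_t=y$,
$$X_{t'}-X_t=(y-X_t^s)(A_{t'-s}/A_j-1)+X^s_{t'}-X^s_t.$$
Since $rw\to0$, we have $\max_{1\le t'\le r}|X^s_{t'}|=o_P(u)$.

Write $i\succ j$ if $A_i/A_j>1$, or if $A_i=A_j$ and $X^s_{s+i}>X^s_{s+j}$. This is almost surely a total order on $\{j:A_j>0\}$ and on $\{j:A_j<0\}$. Its joint law with $\boldsymbol A$ does not depend on $s$. Since $A_i\to0$, with probability tending to one $J_{0,t}$ equals
$$D_j=h(\{i:i\succeq j\})-h(\{i:i\succ j\}).$$
By dominated convergence, the required limit is $\sum_jE[\langle A_j\rangle D_j]$. Telescoping gives $H(y\boldsymbol A)=\sum_j1\{yA_j>1\}D_j$. Integrating against $\nu$ identifies the limit as $\kappa\nu^*(H)$.

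The last assertions follow because $|G_H(x)|\le Cx^{-\alpha}$ and $\nu^*(\mathcal E)=1$. ∎

### 6.3 Martingale bounds

In the next lemma, $t$ ranges over $s\vee1\le t\le n$, and $N(y)=|y|^{1/\beta}1\{|y|>c\}$.

**Lemma 6.2.** *Let $\eta_s$, $s\le n$, be integrable, and put $\mathcal M=E|\sum_s\pi_s\eta_s|$.*

*(a) If $|\eta_s|\le|Z_s|\sum_{t-s\le2m}a_{t-s}$, then $\mathcal M\le Cn^{1/p}(m\wedge n)^d$.*

*(b) If $|\eta_s|\le\sum_{t-s\ge M_0}(1\wedge a_{t-s}|Z_s|)1\{|V_{s-1,t}|>u/4\}$ with $M_0\ge1$, then $\mathcal M\le CbM_0^{(1-p\beta)/2}$.*

*(c) Suppose that $|\eta_s|\le N(Z_s/u)$ for $s\ge1$, and $|\eta_s|\le\#\{t:a_{t-s}|Z_s|>cu\}$ for $s\le0$. Then $\mathcal M\le Cb$. For $|y|>c$ put*
$$e_n(y)=\frac1{nN(y)}\sum_{s=1}^nE\big[|\eta_s|\ \big|\ Z_s=uy\big].$$
*Then $\mathcal M=o(b)$ provided that (i) $e_n(y)\to0$ for almost every $y$, and (ii) $e_n(y_n)\to0$ whenever $|y_n|\to\infty$ and $N(y_n)=O(b)$. If $\gamma\le2$, condition (i) can be omitted.*

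*(d) If $|\eta_s|\le\sum_t\Phi(a_{t-s}Z_s)$, then $\mathcal M\le C\{b(n)+n^{2-p\beta}\}$.*

*Proof.* Part (a) follows from the von Bahr–Esseen inequality.

(b) For $M=2^iM_0$, $i\ge0$, let $K_M=\#\{1\le t\le n:W_t^M>u/4\}$. Let $K_{M,s}$ count those of these times with $M\le t-s<2M$. Then $K_{M,s}\le M\wedge K_M$ and $\sum_sK_{M,s}\le MK_M$.

The indicators in (b) are $\mathcal F_{s-1}$-measurable, and $E(1\wedge a_j|Z|)^2\le Cj^{-p\beta}$. The Lenglart and Minkowski inequalities give
$$\mathcal M\le C\sum_MM^{(1-p\beta)/2}\,E\sqrt{K_M(M\wedge K_M)}.$$
Since $E[K_M]\le CkM^{1-\gamma}$, the last expectation is at most
$$C\min\{(kM^{2-\gamma})^{1/2},\,kM^{1-\gamma}\}\le Cb.$$
Here we use the first entry for $M\le b$ and the second for $M>b$. Summing over $M$ proves (b).

(c) The terms with $s\le0$ contribute at most $Cw\sum_{t\le n}t^{1-\gamma}\le C(wM+kM^{1-\gamma})$, for any $M\ge1$. With $M=b/\sqrt w$, this is $o(b)$ by (6.2). For the other terms,
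$$\sum_{s=1}^nE\Phi(\eta_s/b)\le C\int e_n\,d\lambda_n,\qquad \lambda_n(dy)=k\,\Phi(N(y)/b)\,|y|^{-\alpha-1}dy .$$
The total mass of $\lambda_n$ is at most $Ck\int_c^\infty\Phi(v/b)v^{-\gamma-1}dv\le C$, by the definition of $b$. Likewise, $\lambda_n(N>Lb)\le CL^{1-\gamma}$ for $L\ge1$. On a bounded set, the density of $\lambda_n$ is $O(k/b^2)$. This is bounded, and tends to zero if $\gamma\le2$. Since $e_n\le1$, all the claims follow from (6.3).

(d) We have $\sum_j\Phi(a_jz)\le C|z|^{1/\beta}$ and $nE\Phi(|Z|^{1/\beta}/b(n))\le C$. So (6.3) handles $s\ge1$. The terms with $s\le0$ contribute at most $C\sum_{t\le n}\sum_{j\ge t}a_j^p\le Cn^{2-p\beta}$. ∎

We may always replace $\eta_s$ by $E[\eta_s\mid\mathcal F_s]$. If a variable is bounded by a sum of several of the above bounds, we split it in proportion to them.

### 6.4 Reduction to independent clusters

Write $H_i(x)=H(X_{i+1,i+r}/x)$. For $r\le m\le\infty$, define
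$$T_m(H;x)=\sum_i\omega_i\big\{H_i(x)-E[H_i(x)\mid\mathcal F_{i-m}]\big\},\qquad \ell_m=\frac wu\,n^{1/p}(m\wedge n)^d .$$
Thus $T_\infty=T-E[T]$. We write $\ell=\ell_\infty=kn^{1/p-\beta}/u$.

Put $\widetilde X^s_t=X^s_t+R_{s,t}1\{|R_{s,t}|\le u/4\}$. Let $D'_{s,i}$ be the change in the value of $H$ on block $i$, at level $x$, when we pass from $\widetilde X^s$ to $X$. Let $D''_{s,i}$ be the change when we pass from $X^s$ to $\widetilde X^s$. Since $\pi_s$ annihilates functions of $X^s$, we have $T_m=T'_m+T''_m$, where
$$T'_m=\sum_s\pi_s\sum_{i<s+m}\omega_iD'_{s,i},\qquad T''_m=\sum_s\pi_s\sum_{i<s+m}\omega_iD''_{s,i}.$$

**Proposition 6.3.** *Let $x/u\to1$ and $m\ge r$. Then $T''_m=o_P(b)+O_P(\ell_m)$. If also $m/b\to\infty$, then $T'_m=S_n(H)+o_P(b)$.*

*Proof.* **Small contributions.** We have
$$\Big|\sum_{i<s+m}\omega_iD''_{s,i}\Big|\le C\sum_{t-s\le2m}\chi_{s,t},\qquad \chi_{s,t}=1\{|X_t-x|\le|R_{s,t}|\le u/4\}.$$
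For each small $\delta>0$,
$$E[\chi_{s,t}]\le P(|X_t-x|\le\delta u)+P(|R_{s,t}|>\delta u)P(X^s_t>u/4)\le C\delta w+C_\delta w^2.$$
Hence $E[\chi_{s,t}]=o(w)$. By orthogonality, the lags $t-s<M_0$ contribute $o(\sqrt k)$ in $L^2$, for each fixed $M_0$.

For $t>s$, apply Lemma 6.1(b) to $X_t-V_{s,t}$, which is independent of $\mathcal F_s$. This gives
$$E[\chi_{s,t}\mid\mathcal F_s]\le C\frac wu|R_{s,t}|+C(1\wedge|R_{s,t}|)1\{|V_{s-1,t}|>u/4\}.$$
By Lemma 6.2(a) and (b), the lags $t-s\ge M_0$ contribute at most $C\ell_m+CbM_0^{(1-p\beta)/2}$ in $L^1$. Now let $M_0\to\infty$.

**Large contributions.** We apply Lemma 6.2(c) to
$$\eta_s=\sum_{i<s+m}\omega_iD'_{s,i}-1\{s\ge1\}H(Z_s\boldsymbol A_s/u).$$
The required size bounds hold up to a constant. To check (i) and (ii), condition on $Z_s=uy$ and write $N=N(y)=O(b)$.

The sequences $X$ and $\widetilde X^s$ differ only on $[s,s+CN]$, so only the blocks meeting this interval matter. We may assume $r\le s\le n-r-CN$, since this excludes $o(n)$ values of $s$. As $m/b\to\infty$, all these blocks are then present in the sum.

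Let $B=s+\{j:yA_{s,j}>1\}$. On these blocks, replace the exceedance set of $X$ by $B$, and that of $\widetilde X^s$ by the empty set. For large $n$, an indicator changes only if $|X^s_t|>\delta u$ or $|yA_{s,t-s}-1|\le2\delta$. So the expected cost is at most
$$C_\delta(N+r)w+C\,E\#\{j:|yA_j-1|\le2\delta\}.$$
The first term is $o(N)$. In case (i), the second term tends to zero with $\delta$, for all but countably many $y$. In case (ii), it is at most $C\delta N+o(N)$, because $j^\beta A_j\to A_\infty$.

It remains to compare $\sum_i\omega_ih(B\cap(i,i+r])$ with $h(B)$.

In case (i), $N$ is fixed. On average over $s$, the blocks containing $[s,s+CN]$ have total weight $1-o(1)$, and those cutting it have total weight $o(1)$. The difference therefore tends to zero in mean.

In case (ii), we may replace $B$ by an interval of length $N'\le CN$, at an expected cost $o(N)$ (Section 2.3). For every $\epsilon>0$, the value of $h$ on an interval of length $L$ is within $\epsilon L+C_\epsilon$ of $\bar hL$. The weighted lengths of the intersections with the blocks add up to $N'$. The blocks meeting the interval have total weight at most $2+N'/r$. Since $N\to\infty$ and $r\to\infty$, both expressions equal $\bar hN'+o(N)$. ∎

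### 6.5 Asymptotic equicontinuity

Put $\delta_n=n^{1/p-\beta}\log n$. Let $\mathcal U$ be a dyadic grid of $[u-\delta_n,u+\delta_n]$, with $O(\log n)$ generations and mesh at most $n^{-3}$.

**Lemma 6.4.** *If $m\ge r$ and $kwm\le Cu^2b^2\log n$, then*
$$\max_{x\in\mathcal U}|T_m(H;x)-T_m(H;u)|=o_P(b).$$

*Proof.* Use (6.5) and put $M=\lceil b\log n\rceil$. Discard the terms with $W_t^M>u/4$, both in $H_i$ and inside its conditional expectation. The supremum over $x$ of the resulting error has mean at most $CkM^{1-\gamma}=o(b)$. Denote the remaining increment over an interval $I$ by $D(I)$. It is additive in $I$.

Divide the indices $i$ into consecutive groups of length $m$. Groups whose ranks differ by at least three make orthogonal contributions. The dual Doob inequality, applied within each group, gives
$$E[D(I)^2]\le Cn\sum_{j=0}^{2m}P(X_0\in I,\ X_j\in I,\ W_j^M\le u/4).$$
For $j\ge1$, we have $P(X_j\in I\mid\mathcal F_0)\le C|I|w/u$ if $|V_{0,j}|\le u/4$. Otherwise this probability is at most $C|I|$. The second case has probability at most $Cwj^{1-\gamma}$, and it is incompatible with $W_j^M\le u/4$ when $j\ge M$. Since $|I|\le1$,
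$$E[D(I)^2]\le C|I|\Big\{k+\frac{kwm}{u^2}+k\sum_{1\le j<M}j^{1-\gamma}\Big\}\le C|I|\,b^2\log n .$$
Every interval with endpoints in $\mathcal U$ is a disjoint union of dyadic intervals, with at most two from each generation. Thus $E[\max_ID(I)^2]\le C\delta_nb^2\log^3n=o(b^2)$. ∎

### 6.6 The remote past under (B)

On $\mathbb R^r$, write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the $\ell^1$ norm. For $1\le j\le\infty$, with $V_{-\infty,t}=0$, define
$$\Psi_j(v)=r^{-1}E\big[h(\{1\le t\le r:X_t-V_{-j,t}+v_t>u\})\big].$$

**Lemma 6.5.** *The function $\Psi_j$ is continuously differentiable, and*
$$|\nabla\Psi_j(v)|_1\le C,\qquad|\nabla\Psi_j(v)-\nabla\Psi_j(v')|_1\le Cr|v-v'|.$$
*If $|v|,|v'|\le u/2$, these bounds improve to $Cw/u$ and $Crw|v-v'|$.*

*Proof.* Fix $t$, and let $z$ be the value of $Z_t$ at which coordinate $t$ equals $u$. Set $Z_t=z$, and let $J$ be the increment of $h$ when $t$ is added to the exceedance set of the other coordinates. We claim that
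$$\partial_t\Psi_j(v)=r^{-1}E[f(z)J].$$

Let $|v|\le u/2$. Then $E[f(z)]\le Cw/u$ by Lemma 6.1(b). A small change of $v$, of size $\epsilon$, moves $z$ and every other coordinate by at most $C\epsilon$. The expected change in $f(z)$ is at most
$$C\epsilon E(1+|z|)^{-\alpha}\le C\epsilon w,$$
by Lemma 6.1(a).

The variable $J$ changes only if some coordinate $t'\ne t$ lies within $C\epsilon$ of $u$. If $t'<t$, this has probability at most $C\epsilon w$, and $f$ is bounded. If $t'>t$, integrating first over $Z_{t'}$ gives the bound $C\epsilon E[f(z)]$. Thus $E[f(z)J]$ changes by at most $Crw\epsilon$. For unrestricted $v$, the same argument applies without the factors $w$ and $w/u$.

Finally, a difference quotient of $\Psi_j$ in $v_t$ is an average of the same expression over values of $Z_t$ near $z$. The preceding estimate therefore also proves the claimed formula. ∎

**Proposition 6.6.** *Under (B), with $\bar X_n=n^{-1}\sum_{t=1}^nX_t$,*
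$$\max_{x\in\mathcal U}\big|T(H;x)-nG_H(x-\bar X_n)-S_n(H)\big|=o_P(b).$$

*Proof.* Take $m=\lceil1/w\rceil\ge r$. Then $\ell_m\le Ck^{1/p}w^{\beta-1/p}/u=o(b)$. Also, $wb(n)\le Cw^cb$. In this proof, $r^C$ denotes a power of $r$ with an absolute exponent. For $\epsilon_0$ small enough,
$$r^C\big\{wb(n)+bm^{(1-p\beta)/2}+b\delta_n\big\}=o(b).\tag{6.6}$$

**Step 1: linearization at level $u$.** By Proposition 6.3,
$$T_\infty(H;u)=S_n(H)+(T''_\infty-T''_m)+o_P(b).$$
Consider a block $i$ with $j=i-s\ge m$. Let $v$, $R$ and $\widetilde R$ be the vectors with entries $V_{s-1,t}$, $R_{s,t}$ and $R_{s,t}1\{|R_{s,t}|\le u/4\}$, for $t$ in this block. Then
$$E[D''_{s,i}\mid\mathcal F_s]=r\{\Psi_j(v+\widetilde R)-\Psi_j(v)\}.$$
Put $g=\nabla\Psi_\infty(0)=E[\nabla\Psi_j(v+R)]$. Since $1-\gamma\le1/p-\beta$, Lemmas 6.1 and 6.5 give
$$|g-\nabla\Psi_j(0)|_1\le Crw\,E|v+R|+CP(|v+R|>u/2)\le Cr^2wj^{1/p-\beta}.$$
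It follows that
$$\begin{aligned}|\Psi_j(v+\widetilde R)-\Psi_j(v)-g\cdot R|\le{}&Cr^2w\,\Phi(a_jZ_s)+Cr^2w\,a_j|Z_s|\,(|v|+j^{1/p-\beta})\\&+C(1\wedge a_j|Z_s|)1\{|v|>u/4\}.\end{aligned}\tag{6.7}$$
Indeed, if $|v|\le u/4$ and $|R|\le1$, use the Lipschitz bound for the gradient. In the other cases, use the bounds for the gradient itself.

Multiply (6.7) by $r\omega_i$, sum over $i$, and consider the corresponding martingale in $s$. Note that $a_j\le Ca_{t-s}$ for every $t$ in the block.

- By Lemma 6.2(d) and (6.1), the first term contributes at most $Cr^Cwb(n)$.
- Since $Z_s$ and $v$ are independent, the second term has $L^p$ norm at most $Cr^Cwj^{1/p-2\beta}$. By the von Bahr–Esseen inequality and (6.1), it contributes at most $Cr^Cw\{n^{1/p}+n^{1+2/p-2\beta}\log n\}\le Cr^Cwb(n)$.
- By Lemma 6.2(b), the third term contributes at most $Cr^Cbm^{(1-p\beta)/2}$.

All three are $o(b)$ by (6.6).

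The linear terms add up to $\sum_{t=1}^rg_t\sum_ir\omega_iV_{i-m,i+t}$. For each $t$, the inner sum differs from $n\bar X_n$ by $\sum_sd_sZ_s$, where $d_s$ is a function of $\boldsymbol A_s$. The coefficient $d_s$ arises from the lags below $2m$, the two ends of the sample and the variation of $\boldsymbol A_s$ within blocks. By (L2), $|d_s|\le C(m^d+r)$ for $s>-2n$, and $|d_s|\le Cra_{-s}$ otherwise.

Since $|g|_1\le Cw/u$, the resulting error is $O_P(\ell_m+rwn^{1/p})=o_P(b)$. Also, $\sum_tg_t=-G'_H(u)$. We conclude that
$$T_\infty(H;u)=S_n(H)-nG'_H(u)\bar X_n+o_P(b).\tag{6.8}$$

**Step 2: uniformity.** Lemma 6.4 applies to $T_m$. The remaining part $U(x)=T_\infty(H;x)-T_m(H;x)$ is continuously differentiable in $x$.

For $|x-u|\le\delta_n$, put $\psi_j(v)=\sum_t\partial_t\Psi_j(v+(u-x)\boldsymbol1)$. Then
$$\pi_sU'(x)=-\pi_s\sum_{i\ge s+m}r\omega_i\{\psi_{i-s}(v+R)-\psi_{i-s}(v)\}.$$
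By Lemma 6.5, the expression in braces is bounded in absolute value by
$$Cr\big\{w|R|+(1\wedge|R|)1\{|v|>u/4\}+1\{|R|>u/8\}\big\}.$$
Lemma 6.2(a)–(c) gives $E|U'(x)|\le Cr^C(wn^{1/p+d}+b)$. Integrating over $|x-u|\le\delta_n$ and using (6.1) and (6.6), we obtain $\sup_x|U(x)-U(u)|=o_P(b)$. Thus the left-hand side of (6.8) may be replaced by $T_\infty(H;x)$, uniformly in $x\in\mathcal U$.

Finally, $E[T(H;x)]=nG_H(x)+O(rw)$ and $\bar X_n=o_P(\delta_n)$. By Lemma 6.5,
$$nG_H(x-\bar X_n)=nG_H(x)-nG'_H(u)\bar X_n+O_P(nrw\delta_n^2),$$
uniformly in $x\in\mathcal U$. The last term is $o_P(b)$, again by (6.1) and (6.6). ∎

### 6.7 The remote past under (A)

When $d$ is close to $1/2$, the second order bound above is not sufficient. We use instead that the mean of a block functional is the convolution of its conditional mean with the law of the remote past. Condition (A) makes this convolution small, and we show that it can be inverted.

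**Proposition 6.7.** *Assume (A) and $\alpha>2$. Put $F_n=H-\theta_n(u)\mathcal E$. Then*
$$\max_{x\in\mathcal U}|T(F_n;x)-S_n(F_n)|=o_P(b).$$

*Proof.* Since $kw=O(b)$, we have $u\ge n^c$ for large $n$. Choose
$$m'=\lceil1/w+b\log n\rceil,\qquad m=\lceil u\rceil m'.$$
Then $kwm'\le Cb^2\log n$. As $d<1/2$,
$$\ell_m\le Cu^{-\beta}(kwm')^{1/2}=o(b).$$
Proposition 6.3 and Lemma 6.4, applied to $H$ and $\mathcal E$, give $T_m(F_n;x)=S_n(F_n)+o_P(b)$ uniformly on $\mathcal U$. With $\varphi(x)=r^{-1}F_n(X_{1,r}/x)$, it therefore suffices to prove
$$E\max_{x\in\mathcal U}\big|E[\varphi(x)\mid\mathcal F_{-m}]\big|=o(b/n).\tag{6.9}$$

**Step 1: the remote past is almost constant on a block.** Let $h_n$ be the set function of $F_n$, and define
$$\Gamma(x)=r^{-1}E\big[h_n(\{1\le t\le r:X_t-V_{-m',t}>x\})\big],\qquad x\in\mathbb R.$$
By Lemma 6.1(b), $\Gamma$ is bounded and absolutely continuous, with $|\Gamma'(x)|\le C(1+|x|)^{-\alpha-1}$. For all $x\ge u/2$,
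$$\big|E[\varphi(x)\mid\mathcal F_{-m'}]-\Gamma(x-V_{-m',0})\big|\le\frac Cr\sum_{t=1}^r\Big\{\frac wu|V_{-m',t}-V_{-m',0}|+1\{|V_{-m',t}|\vee|V_{-m',0}|>u/4\}\Big\}.\tag{6.10}$$
By (L2), $\|V_{-m',t}-V_{-m',0}\|_2\le Cr/m'\le Crw$. So the right-hand side of (6.10) has mean at most
$$C\{rw^2/u+w(m')^{1-\gamma}\}=o(b/n).$$

Put $V=V_{-m,0}$ and $V'=V_{-m',0}-V$. These variables are independent. Define
$$\Gamma_1(x)=E[\Gamma(x-V')],\qquad \Pi g(x)=E[g(x-V)].$$
By (6.10), we may replace the conditional expectation in (6.9) by $\Gamma_1(x-V)$.

Moreover, $E[\varphi(x)]=P(X_0>x)\{\theta_n(x)-\theta_n(u)\}$. Taking expectations in (6.10) and using (A), with $\delta\le1/2$, gives
$$\sup_{|x-u|\le\delta u}|\Pi\Gamma_1(x)|=o(b/n).\tag{6.11}$$

**Step 2: inversion.** For every fixed $K\ge1$,
$$\Gamma_1=\sum_{i=0}^{K-1}(1-\Pi)^i\,\Pi\Gamma_1+(1-\Pi)^K\Gamma_1.\tag{6.12}$$
For each $c>0$, we have $P(|V|>cu)\le Cwm^{1-\gamma}=o(b/n)$. Since $\Gamma_1$ is bounded, (6.11) shows that the sum in (6.12) is $o(b/n)$, uniformly for $|x-u|\le\delta u/2$.

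For the last term, write $\phi$ for characteristic functions, and put $\sigma=m^{1/2-\beta}$ and $\sigma'=(m')^{1/2-\beta}$. Since $V$ is centered, $|1-\phi_V(\xi)|\le C(1\wedge\sigma^2\xi^2)$.

Since $Z$ has a density, $|\phi_Z(\xi)|\le1-c(1\wedge\xi^2)$. By (L2), $P(A_j\ge cj^{-\beta})\ge c$ for large $j$. Keeping only the lags $m'\le j<2m'$, we get
$$|\phi_{V'}(\xi)|\le\exp\{-c(\sigma'^2\xi^2\wedge m')\}.$$

The function $(1-\Pi)^K\Gamma_1$ is continuous and integrable. The Fourier transform of $\Gamma'$ is bounded in $L^\infty$ and in $L^2$. Fourier inversion gives
$$\|(1-\Pi)^K\Gamma_1\|_\infty\le\int|1-\phi_V(\xi)|^K\,|\phi_{V'}(\xi)|\,|\widehat{\Gamma'}(\xi)|\,\frac{d\xi}{|\xi|}\le C(\sigma/\sigma')^{2K}+Ce^{-cm'}.$$
Both $m'$ and $\sigma'/\sigma\ge u^{\beta-1/2}$ grow at least like powers of $n$. Hence the bound is $o(1/n)$ for $K$ large enough.

We have shown that $\Gamma_1(x)=o(b/n)$ uniformly for $|x-u|\le\delta u/2$. Using $P(|V|>\delta u/4)=o(b/n)$ once more proves (6.9). ∎

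### 6.8 Proof of Theorem 4.1

**Step 1: the limit of $S_n$.** We argue for $F$; the argument applies to any element of $\mathcal C$. We have $|F(y\boldsymbol A)|\le CN(y)$.

If $\gamma>2$, then $\int N^2d\nu<\infty$. Dominated convergence gives $\operatorname{Var}(S_n(F))/k\to\nu^*(F^2)$ and the Lindeberg condition.

Let $\gamma\le2$, and put $\zeta_s=(Z_sA_{s,\infty}/u)_+^{1/\beta}1\{Z_sA_{s,\infty}>u\}$. By Section 2.3 and Lemma 6.2(c),
$$S_n(F)=(\bar h-\theta)\sum_{s=1}^n(\zeta_s-E[\zeta_s])+o_P(b).$$
Uniformly in $v\ge1$, we have $nP(\zeta_1>v)\sim k\lambda v^{-\gamma}$.

For $\gamma<2$, the classical convergence criterion for triangular arrays gives the limit $\Lambda_\gamma$ for the centered sum divided by $b$. For $\gamma=2$ and each $\epsilon>0$,
$$nE[\zeta_1^2;\zeta_1\le\epsilon b]\sim\lambda k\log k,\qquad nE[\zeta_1;\zeta_1>\epsilon b]=o(b),$$
which gives the limit $N(0,\lambda)$.

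In particular, $S_n(H)=O_P(b)$ for every $H\in\mathcal C$. It remains to prove consistency and (4.1).

**Step 2: the order statistic.** Proposition 6.3 with $m=\infty$ shows that, whenever $x/u\to1$,
$$T(H;x)=nG_H(x)+S_n(H)+o_P(b)+O_P(\ell).\tag{6.13}$$
Note that $b+\ell=o(k)$.

With probability tending to one, none of the first or last $r$ observations exceeds $u/2$. On this event, $T(\mathcal E;x)$ is the number of exceedances of $x$, for every $x\ge u/2$. Monotonicity, (6.13) and the lower bound in Lemma 6.1(b) now give
$$Q-u=O_P\big(u(b+\ell)/k\big),\qquad P(T(\mathcal E;Q)=k)\to1.\tag{6.14}$$
Furthermore, $|T(H;Q)-T(H;u)|\le C|T(\mathcal E;Q)-T(\mathcal E;u)|=o_P(k)$. This proves consistency.

**Step 3: a sufficient expansion.** Suppose that there is $Q^*$ with $Q^*/u\to1$ in probability such that
$$T(H;Q)=nG_H(Q^*)+S_n(H)+o_P(b),\tag{6.15}$$
and that the same holds with $\mathcal E$ in place of $H$. Since $nG_{\mathcal E}(u)=k$, the latter gives
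$$n\{G_{\mathcal E}(Q^*)-G_{\mathcal E}(u)\}=-S_n(\mathcal E)+o_P(b).$$
By Proposition 3.1, $n\{G_H(Q^*)-G_H(u)\}=-\theta S_n(\mathcal E)+o_P(b)$. Inserting this in (6.15) gives (4.1).

By passing to subsequences, we may assume that either $\ell=o(b)$ or $\ell\ge cb$.

**Step 4: the case $\ell=o(b)$.** Apply (6.13) at the finitely many levels $u(1+i\epsilon b/k)$ with $|i\epsilon|\le L$. Between consecutive levels, $T(\mathcal E;\cdot)$ and $nG_{\mathcal E}$ vary by at most $C\epsilon b+o_P(b)$. By (6.5), so do $T(H;\cdot)$ and $nG_H$. Using (6.14), and letting $\epsilon\to0$ and $L\to\infty$, we get (6.15) with $Q^*=Q$.

**Step 5: the case $\ell\ge cb$.** Now (6.14) gives $Q-u=o_P(\delta_n)$. Let $Q'$ be the smallest point of $\mathcal U$ that is at least $Q$.

The difference of two observations has a density bounded by $\|f\|_\infty$. So, with probability tending to one, no two observations are within $n^{-3}$ of each other. On this event, $Q$ and $Q'$ give the same exceedance set.

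Under (B), Proposition 6.6 gives (6.15) with $Q^*=Q'-\bar X_n$.

Under (A), we must have $\alpha>2$. Indeed, if $\alpha\le2$, then $kw=O(b)$ implies $n\ge ck^{2-1/\gamma}$. Hence $\ell\le Ck^{1+2/\alpha-2\beta+\epsilon}$, where $\epsilon\to0$ as $p\uparrow\alpha$. Since
$$1+2/\alpha-2\beta-1/\gamma=(2\beta-1)(1/\gamma-1)<0,$$
this would give $\ell=o(b)$.

Thus Proposition 6.7 applies. With probability tending to one,
$$k\{\widehat\mu_n(H)-\theta_n(u)\}=T(F_n;Q')=S_n(F_n)+o_P(b).$$
Finally, $S_n(F_n)=S_n(F)+o_P(b)$, because $\theta_n(u)\to\theta$. This proves (4.1). ∎

### 6.9 Proof of (4.2)

Here $P(Z>z)=c_+z^{-\alpha}(1+O(z^{-2}))$, $0<A_j\le1$ and $A_{j-1}/A_j\ge1+\beta/j$. Let $x\asymp u$.

Suppose that $U$ is centered, independent of $Z$, and has tails $O(z^{-\alpha})$. Taylor's formula gives, uniformly in $0<a\le1$,
$$P(aZ+U>x,\ |U|\le x/2)=c_+a^\alpha x^{-\alpha}\{1+O(x^{-\rho})\}.\tag{6.16}$$
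By Lemma 6.1(a) and (6.4), we may assume on $\{X_0>x\}$ that exactly one $|Y_j|$ exceeds $\epsilon x$, at a cost $O(x^{-\alpha-\rho})$. Summing (6.16) over $j$ yields
$$P(X_0>x)=c_+x^{-\alpha}\sum_jA_j^\alpha\,\{1+O(x^{-\rho})\}.$$

Decomposing according to the first exceedance,
$$P\Big(\max_{1\le t\le r}X_t>x\Big)=P(X_0>x)+\sum_{t=2}^rP\Big(X_0>x,\ \max_{1\le i<t}X_{-i}\le x\Big).$$
Put $U=X_0-Z_0$. By (6.16), the part of each summand on $\{|U|\le x/2\}$ equals $c_+x^{-\alpha}\{1+O(x^{-\rho}+rw)\}$. The part on $\{U<-x/2\}$ is $O(x^{-2\alpha})$.

On $\{U>x/2\}$, we may again assume that $Y_j>\epsilon x$ for some $j\ge1$, at a cost $O(x^{-\alpha-\rho})$. Write
$$X_0=Y_j+U_0,\qquad X_{-1}=(A_{j-1}/A_j)Y_j+U_1,$$
where $(U_0,U_1)$ is independent of $Y_j$. The event $X_{-1}\le x<X_0$ confines $Y_j$ to an interval of length at most
$$(U_0-U_1-\beta\epsilon x/j)_+\le C|U_0-U_1|^\rho(j/x)^{\rho-1}.$$
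By (6.4), the total probability is at most $Cx^{-\alpha-\rho}\sum_jj^{\rho-1-\gamma}$. The series converges because $\rho<\gamma$. Dividing by $rP(X_0>x)$ proves (4.2). ∎
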